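# Sharp conditions for posterior consistency in partially observed Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc, Olsson and Roueff proved posterior consistency for fully dominated partially observed Markov models, assuming that approximate maximum likelihood estimators are consistent. We remove this assumption in two ways. On a compact parameter space we replace it by identifiability, weak continuity and a moment bound on the return times of the hidden state, and we find the critical order of that moment. If the prior gives mass of order $\delta^{d/2}$ to Kullback–Leibler neighborhoods of size $\delta$, a moment of order $a\ge1$ suffices when $a>d/2$ and does not suffice when $a<d/2$. On an arbitrary parameter space we give a necessary and sufficient condition for consistency under all priors with a Kullback–Leibler type property. This condition requires no continuity, mixing or domination of the hidden dynamics. We apply it to stochastic volatility on its whole parameter space and to GARCH with a nonparametric prior on the innovation density.

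## 1. Introduction

A partially observed Markov model (POMM) is a Markov chain $Z_n=(X_n,Y_n)$ of which only $Y_n$ is recorded. Hidden Markov models (HMMs) have this form. So do observation-driven models such as GARCH, where $X_n$ is a function of $X_{n-1}$ and $Y_n$.

The transition kernel $Q_\theta$ depends on a parameter in a metric space $\Theta$, and the data are generated by a value $\theta_\star$. Let $\Pi_n$ be the posterior distribution given $Y_{1:n}=(Y_1,\dots,Y_n)$. It is *consistent* if, almost surely, $\Pi_n(U^c)\to0$ for every neighborhood $U$ of $\theta_\star$. We ask which properties of the model and of the prior decide whether this happens.

### 1.1. Previous work

The closest result is due to Douc, Olsson and Roueff [3]. They assume a positive transition density, a Kullback–Leibler condition on the prior, and consistency of all approximate maximum likelihood estimators. The last assumption forces the likelihood ratio of every wrong parameter to decay exponentially. For HMMs it is obtained from [2], under bounded transition densities, moment and semicontinuity conditions on the likelihood, and an exponential separation property. Observation-driven and nonparametric models are left open in [3, Section 6].

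For finitely many hidden states, Vernet [16] treats nonparametric emissions with transition probabilities bounded below. Gassiat and Rousseau [4] treat an unknown number of states, where the prior must compensate for slow mixing. Shalizi [13] assumes uniform convergence of log-likelihoods on a sieve. The results of [10, 14] concern compact families of processes with large deviation properties. A recent model-specific result is [18]. To our knowledge, neither a necessary and sufficient condition nor a critical recurrence rate was known for general POMMs.

We use several classical ideas. Comparing tests with prior mass goes back to Schwartz [12] and Barron [1]; see [7] for subexponential rates. Martingale methods for fully observed chains appear in [5]. Our notion of separation is modeled on Le Cam and Schwartz [9], and its converse uses the convexity argument of Kraft [8]. Return-time moments are formulated as in [15], and Lemma 11 is a variant of the first-passage estimates for random walks in [6].

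### 1.2. Our approach

We study the joint posterior of the parameter and the hidden path. Let $\hat\pi_n$ be the occupation measure of the path. Under a condition on the prior alone, the chain with kernel $Q_\theta$ and initial law $\hat\pi_n$ reproduces the law of the data, with posterior probability tending to one (Theorem 8).

A wrong parameter can therefore survive only by imitating the truth from some initial law. In an identifiable and continuous model, this forces the hidden path to stay mostly outside a given compact set, on all large time scales up to $n$ at once. That costs about as much as one excursion of length $n$. We compare this cost with the prior mass near $\theta_\star$.

This leads to three results:

- On compact parameter spaces, consistency follows from identifiability, weak continuity and a return-time moment whose order is sharp (Theorem 1 and Proposition 4).
- On arbitrary parameter spaces, consistency for all priors satisfying our prior condition is equivalent to a stable form of identifiability (Theorem 2).
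- Together these extend the theorems of [3], and two moment conditions used there for non-compact spaces can be deleted (Theorem 3).

Section 2 states the results and Section 3 gives examples. Section 4 develops the general tools, Section 5 proves the main theorems, and Section 6 concludes.

## 2. Partially observed Markov models

### 2.1. Setting

Let $\mathsf Z=\mathsf X\times\mathsf Y$ be a product of measurable spaces, and let $Q_\theta(z,\cdot)$ be Markov kernels on $\mathsf Z$, jointly measurable in $(\theta,z)$. Write $\mathbb P^\theta_\mu$ and $\mathbb E^\theta_\mu$ for the chain with $Z_0\sim\mu$, and $P_{\theta,\mu}$ for the resulting law of $Y_{1:\infty}$. A subscript $z$ stands for $\delta_z$.

Only the observations have to be dominated. We assume that under $P_{\theta,z}$ the vector $Y_{1:n}$ has a jointly measurable density $p_{\theta,z}(y_{1:n})$ with respect to $\nu^{\otimes n}$, where $\nu$ is $\sigma$-finite.

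The data have law $P_\star=P_{\theta_\star,\pi_\star}$, where $\pi_\star$ makes the chain stationary and ergodic. The density of $Y_{1:n}$ under $P_\star$ is $p_n^\star$, and the expectation is $E_\star$. Almost sure statements about the data refer to $P_\star$. They then also hold under any law that is absolutely continuous with respect to $P_\star$.

A *prior* is a $\sigma$-finite measure $\Lambda$ on $\Theta\times\mathsf Z$, describing the parameter and the initial state. The choice in [3] is a product $\lambda\otimes\eta$, with $\eta$ a probability measure. The stationary likelihood corresponds to $\lambda(d\theta)\pi_\theta(dz)$, with $\pi_\theta$ invariant for $Q_\theta$. For Borel $A\subset\Theta$ set
$$
N_n(A)=\int_{A\times\mathsf Z}\frac{p_{\theta,z}(Y_{1:n})}{p^\star_n(Y_{1:n})}\,\Lambda(d\theta,dz),\qquad M_n=N_n(\Theta),\qquad \Pi_n(A)=\frac{N_n(A)}{M_n}.
$$
Our basic condition on the prior is the following.

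**(P)** For some $n_0$, $M_{n_0}<\infty$ a.s. Moreover $\liminf_n n^{-1}\log M_n\ge0$ a.s.

The first part is automatic for finite priors. The second is usually checked through
$$
\Delta(\theta)=\int \mathrm{KL}\big(Q_{\theta_\star}(z,\cdot)\,\|\,Q_\theta(z,\cdot)\big)\,\pi_\star(dz).
$$

We recall the assumptions of [3], where $\Lambda=\lambda\otimes\eta$.

- **(B1)** Each $Q_\theta$ has a unique invariant law $\pi_\theta$.
- **(B2)** On each compact set containing $\theta_\star$, every sequence of estimators whose log-likelihood is a.s. at least $\log p_n^\star-o(n)$ converges a.s. to $\theta_\star$.
- **(B3)** The kernels have positive densities with respect to one $\sigma$-finite product measure on $\mathsf X\times\mathsf Y$.
- **(B4)** $\lambda(\Delta\le\delta)>0$ for every $\delta>0$.

None of these is a standing assumption here. We will use three facts from [3].

- **(F1)** Under (B1) and (B3), $P_{\theta,\mu}$ is equivalent to $P_{\theta,\pi_\theta}$ for every $\mu$ [3, Lemma 12]. In that case our results hold for every true initial law.
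- **(F2)** (B1), (B3) and (B4) imply the second part of (P) [3, Lemmas 10 and 13].
- **(F3)** Assume (B1)–(B3). If $K\ni\theta_\star$ is compact, $\lambda(K)<\infty$ and $U\ni\theta_\star$ is open, then $\limsup_n n^{-1}\log N_n(K\setminus U)<0$ a.s. [3, Proposition 9 and Section 5.1].

### 2.2. Main results

**Compact parameter sets.** A *rate* is a nondecreasing function $r:[0,\infty)\to[1,\infty)$ with $r(u+v)\le r(u)r(v)$. It is *subgeometric* if $\log r(t)=o(t)$. Put $R(t)=\int_0^t r(u)\,du$.

In (H1)–(H3), $\mathsf X$ and $\mathsf Y$ are Polish and $K\ni\theta_\star$ is a compact subset of $\Theta$.

**(H1)** The map $(\theta,z)\mapsto P_{\theta,z}$ is weakly continuous on $K\times\mathsf Z$.

**(H2)** If $\theta\in K$ and $P_{\theta,\mu}\ll P_\star$ for some initial law $\mu$, then $\theta=\theta_\star$.

**(H3)** For some compact $C\subset\mathsf X$, the time $\tau=\inf\{k\ge1:X_k\in C\}$ satisfies
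$$
\sup_{\theta\in K,\ z\in C\times\mathsf Y}\mathbb E^\theta_zR(\tau)<\infty,\qquad \int_{K\times\mathsf Z}\mathbb E^\theta_zR(\tau)\,\Lambda(d\theta,dz)<\infty .
$$

Condition (H1) holds if $(\theta,z)\mapsto Q_\theta(z,\cdot)$ is weakly continuous. Under (B1) and (B3), condition (H2) is ordinary identifiability, namely $P_{\theta,\pi_\theta}\ne P_\star$ for $\theta\neq\theta_\star$. This follows from (F1), because distinct ergodic laws are singular. If $\mathsf X$ is compact and $\Lambda(K\times\mathsf Z)<\infty$, then (H3) holds for every rate.

For subgeometric rates we must measure the prior mass, and we then use the following condition.

**(M)** The prior is $\lambda\otimes\eta$, and the kernels have jointly measurable densities $q_\theta(z,z')$ with respect to one $\sigma$-finite measure. There is a measurable function $\underline q\ge0$, positive $\pi_\star$-a.e., with $\int q_\theta(z,\cdot)\,\eta(dz)\ge\underline q$ for all $\theta\in K$.

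Such a $\underline q$ exists if $q_\theta(z,z')$ is positive and continuous in $\theta$. Under (M) write
$$\psi(\delta)=\lambda\{\theta\in K:\Delta(\theta)\le\delta\}.$$

**Theorem 1.** *Assume (P) and (H1)–(H3), and let $U\ni\theta_\star$ be open. The following hold almost surely.*

*(i) If $r(t)=e^{\gamma t}$ with $\gamma>0$, then $\limsup_n n^{-1}\log\Pi_n(K\setminus U)<0$.*

*(ii) Assume (M) and $\log\psi(\delta)\ge-c\delta^{-\kappa}$ for small $\delta$, where $c,\kappa>0$. If $r(t)=\exp(t^\gamma)$ with $\kappa/(1+\kappa)<\gamma<1$, then $\limsup_n n^{-\gamma}\log\Pi_n(K\setminus U)<0$.*

*(iii) Assume (M) and $\psi(\delta)\ge c\delta^{d/2}$ for small $\delta$, where $c,d>0$. If $r(t)=(1+t)^{a-1}$ with $a\ge1$ and $a>d/2$, then*
$$\Pi_n(K\setminus U)\le n^{d/2-a+o(1)}.$$

*In each case the posterior is consistent if $K=\Theta$.*

In (iii), condition (H3) bounds the $a$-th moment of $\tau$, and $d$ is the dimension in a regular parametric model. For a scalar parameter, a bounded mean is therefore enough. Section 3.1 shows that all three cases are sharp, and that the theorem applies to models in which (B2) is false.

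**Arbitrary parameter spaces.** We return to general measurable spaces. A *local function* is a measurable $f:\mathsf Y^m\to[0,1]$, for some $m$, viewed as a function of $Y_{1:m}$. We write $Pf$ for its mean under $P$.

**Definition.** A Borel set $A\subset\Theta$ is *separated* if there are local functions $f_1,\dots,f_I$ and $\varepsilon>0$ such that
$$
\max_{i\le I}|P_{\theta,\mu}f_i-P_\star f_i|>\varepsilon\quad\text{for all }\theta\in A\text{ and all initial laws }\mu .
$$

**Theorem 2.** *Let $A\subset\Theta$ be a Borel set.*

*(a) If $A$ is separated, then $\limsup_n n^{-1}\log\Pi_n(A)<0$ a.s. for every prior satisfying (P).*

*(b) If $A$ is not separated, then some probability measure on $A\times\mathsf Z$ satisfies (P). Moreover, let $\Lambda$ be any prior satisfying (P) with $M_n\to0$ a.s. There is a probability measure $\Lambda'$ on $A\times\mathsf Z$ such that, for every $t>0$, the prior $\Lambda+t\Lambda'$ satisfies (P) and gives $\Pi_n(A)\to1$ a.s.*

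*Consequently, the posterior is consistent for every prior satisfying (P) if and only if*

**(S)** *the complement of every open neighborhood of $\theta_\star$ is separated.*

**Remark 1.** For a finite prior, $M_n\to0$ a.s. means that $\int P_{\theta,z}\,d\Lambda$ is singular to $P_\star$. Suppose that (B1) and (B3) hold and that the $\sigma$-field of $\mathsf Y$ is countably generated. Limiting block frequencies then show that singularity holds whenever the prior does not charge $\{\theta:P_{\theta,\pi_\theta}=P_\star\}$. So if (S) fails, an arbitrarily small perturbation of such a prior satisfying (B4) is inconsistent. The perturbation may let the initial state depend on $\theta$.

**Remark 2.** If $\mathsf Y$ is Polish, a sequence of continuous local functions determines weak convergence. When $A$ is not separated, we can choose $\theta_j\in A$ and $\mu_j$ matching the first $j$ of their means under $P_\star$ to within $1/j$. Hence (S) holds as soon as, for all sequences $(\theta_j,\mu_j)$,
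$$
P_{\theta_j,\mu_j}\Rightarrow P_\star\quad\text{implies}\quad\theta_j\to\theta_\star. \tag{1}
$$

**Combining the two criteria.**

**Theorem 3.** *Assume (P), and let $K\ni\theta_\star$ be a compact set whose complement is separated. The posterior is consistent if one of the cases of Theorem 1 applies. It is also consistent if $\Lambda=\lambda\otimes\eta$, $\lambda(K)<\infty$ and (B1)–(B3) hold.*

*Such a set $K$ exists if, for some $\ell$ and compact sets $K_m$, the functions*
$$\hat p_m(y_{0:\ell})=\sup_{\theta\notin K_m,\ x\in\mathsf X}p_{\theta,(x,y_0)}(y_{1:\ell})$$
*are measurable and $\hat p_m(Y_{1:\ell+1})\to0$ a.s. as $m\to\infty$.*

By (F1) and (F2), the case $K=\Theta$ contains [3, Theorem 1]. The condition on $\hat p_m$ is condition (9) of [3]. Thus [3, Theorem 3] remains true without its logarithmic moment conditions (10) and (12). The same applies to the HMM variant in [3], for which (F1)–(F3) are also proved there. We keep (B2) as an alternative because it need not imply our other conditions.

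## 3. Examples

### 3.1. Sharpness of the return-time conditions

**Proposition 4.** *In each case below there is an HMM with $K=\Theta$ compact, and a finite prior, satisfying (B1), (B3), (B4), (M) and (H1)–(H3), for which the posterior mass of a fixed neighborhood of $\theta_\star$ tends to zero a.s.*

*(i) $r$ is any subgeometric rate.*

*(ii) $r(t)=\exp(t^\gamma)$ and $\log\psi(\delta)\ge-c\delta^{-\kappa}$ for small $\delta$ and some $c$, where $0<\gamma<\kappa/(1+\kappa)$.*

*(iii) $r(t)=(1+t)^{a-1}$, $\lambda$ is uniform on a ball of $\mathbb R^d$, and $\psi(\delta)\ge c\delta^{d/2}$ for small $\delta$ and some $c>0$, where $1\le a<d/2$.*

*Proof.* Let $\mathsf X=\{0,1,\dots\}$, $\mathsf Y=\mathbb R^d$, $\Theta=\{\theta\in\mathbb R^d:|\theta|\le3\}$ and $\theta_\star=0$. Fix an everywhere positive probability $w$ on $\mathsf X$ with $\sum_xw(x)R(1+x)<\infty$, and put $\bar w(n)=\sum_{x\ge n}w(x)$.

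The hidden chain starts at $0$, and from $0$ it jumps according to $w$. From $x\ge1$ it moves to $x-1$ with probability $1-2^{-x}$. Otherwise it *restarts* from the geometric law $(2^{-j-1})_{j\ge0}$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,3]$. The emission law is $N(\theta,I_d)$ in state $0$ and $N(\chi(|\theta|)\theta,I_d)$ in every other state.

Take $C=\{0\}$. Each descent reaches $0$ without a restart with probability at least $\prod_{x\ge1}(1-2^{-x})>1/4$. Hence $\Pr(\tau>n)\ge\bar w(n)/4$.

Also, $\tau$ is stochastically bounded by $1+X_1+\tau'$, where $\tau'$ is an independent hitting time of $0$ from the geometric law. If $W_1,W_2,\dots$ are independent with that law, which has mean one, then
$$\Pr(\tau'>2k)\le(3/4)^k+\Pr(W_1+\dots+W_k>2k).$$
So $\tau'$ has an exponential moment. Since $r$ is subgeometric and $R(\tau'+1+X_1)\le R(\tau')+r(\tau')R(1+X_1)$, condition (H3) holds.

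The hidden chain is positive recurrent with positive transition probabilities. Thus (B1), (B3), (M) and (H1) hold. The stationary mean of $Y_1$ is a positive multiple of $\theta$, which gives (H2). Finally $\Delta(\theta)\le|\theta|^2/2$, which gives (B4) and the stated bounds on $\psi$ for the priors chosen below.

Under $P_\star$ the observations are i.i.d. standard normal. Let $S_n=Y_1+\dots+Y_n$. For $|\theta|\ge2$, the likelihood ratio is at least $\Pr(\tau>n)$. For $|\theta|\le1$ it equals
$$
\exp(\theta\cdot S_n-n|\theta|^2/2)\le\exp(|S_n|^2/n-n|\theta|^2/4).
$$
By the law of the iterated logarithm, a.s. for large $n$,
$$
\frac{\Pi_n(|\theta|\le1)}{\Pi_n(|\theta|\ge2)}\le\frac{4(\log n)^{3d}}{\lambda(|\theta|\ge2)\,\bar w(n)}\int_{|\theta|\le1}e^{-n|\theta|^2/4}\,\lambda(d\theta). \tag{2}
$$
It remains to make the right side tend to zero.

In case (iii), take $\bar w(n)=(1+n)^{-a'}$ with $a<a'<d/2$. The integral is $O(n^{-d/2})$.

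In case (ii), take $d=1$, a prior density proportional to $\exp(-|\theta|^{-2\kappa})$, and $\bar w(n)=\exp(-n^{\gamma'})$ with $\gamma<\gamma'<\kappa/(1+\kappa)$. The integral is $O(\exp(-c'n^{\kappa/(1+\kappa)}))$ for some $c'>0$.

In case (i), take $w(x)$ proportional to $(1+x)^{-2}/R(1+x)$, so that $w(n)=e^{-o(n)}$. Give mass one to a point of norm $2$. For each $j\ge1$, give the positive mass $2^{-j}\inf_{n\ge1}n^{-1}w(n)e^{n/(4j^2)}$ to a point of norm $1/j$. The integral is at most $w(n)/n$. ∎

Now keep the uniform prior, but take $\bar w(n)=(1+n)^{-a'}$ with $a'>\max(1,d/2)$. Condition (B2) fails, since any constant estimator of norm $2$ has log-likelihood at least $\log p_n^\star-O(\log n)$. The posterior is nevertheless consistent by Theorem 1(iii). That theorem with $a\uparrow a'$, together with (2), gives
$$
\Pi_n(|\theta|\ge2)=n^{d/2-a'+o(1)}\quad\text{a.s.}
$$
So the exponent in Theorem 1(iii) is also optimal.

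### 3.2. Stochastic volatility models

Let $X_k=\varphi X_{k-1}+\sigma\zeta_k$ and $Y_k=\beta e^{X_k/2}\epsilon_k$, with independent standard normal noises. In [3], $\beta$ and $\sigma$ are bounded away from $0$ and $|\varphi|$ is bounded away from $1$. We let $(\beta,\sigma,\varphi)$ range over all of $(0,\infty)^2\times\mathbb R$.

**Proposition 5.** *Let $|\varphi_\star|<1$, and let $\lambda$ be a finite measure with $\theta_\star$ in its support. For every $\eta$, the posterior is consistent at an exponential rate.*

*Proof.* On a compact neighborhood of $\theta_\star$, conditions (B1), (B3) and (B4) hold [3, Section 3.3]. Enlarging the prior increases $M_n$, so (P) follows from (F2).

We check (1). Suppose $P_{\theta_j,\mu_j}\Rightarrow P_\star$. With $H_k=X_k+\log\beta_j^2$ we have $\log Y_k^2=H_k+\log\epsilon_k^2$. The characteristic function of $\log\epsilon_k^2$ is $2^{it}\Gamma(1/2+it)/\sqrt\pi$, which has no zero. Hence the law of $(H_1,H_2)$ converges to its true Gaussian law. Moreover
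$$H_2=c_j+\varphi_jH_1+\sigma_j\zeta_2,\qquad c_j=(1-\varphi_j)\log\beta_j^2 .$$
The triples $(c_j,\varphi_j,\sigma_j)$ are bounded. Otherwise, dividing by their norm and passing to a subsequence would give a nontrivial affine relation between two independent nondegenerate normal variables.

Every limit point describes the true Gaussian regression of $H_2$ on $H_1$, so it is the true triple. As $\varphi_\star\ne1$, also $\beta_j\to\beta_\star$. Theorem 2 applies. ∎

### 3.3. GARCH with an unknown innovation density

Let $\mathsf X=[1,\infty)$ and
$$Y_k=\sqrt{X_{k-1}}\,\epsilon_k,\qquad X_k=1+aY_k^2+bX_{k-1},$$
where the $\epsilon_k$ are i.i.d. with density $g$. The intercept is one because the scale of $g$ is free.

Let $\mathcal D$ be the set of continuous densities with $\log g(u)\ge-L_g(1+u^2)$ for some $L_g<\infty$, with a metric for weak convergence. We take $\theta=(a,b,g)\in[0,\infty)^2\times\mathcal D$. This model is observation-driven and infinite-dimensional, and it contains explosive parameters.

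Assume that $a_\star>0$, that $g_\star$ is bounded with finite second moment, and that $E\log(a_\star\epsilon_1^2+b_\star)<0$ under $g_\star$. Then $b_\star<1$, and $E(a_\star\epsilon_1^2+b_\star)^s<1$ for some $s\in(0,1)$. Iterating the recursion, as in [11], gives a stationary ergodic solution $(X^\star_k,Y_k)_{k\in\mathbb Z}$ with $E|Y_0|^{2s}<\infty$.

**Proposition 6.** *Let $\lambda=\lambda_1\otimes\lambda_2$ be a probability measure. Suppose that $\lambda_1$ has full support in $[0,\infty)^2$ and that $\lambda_2\{g:\mathrm{KL}(g_\star\|g)<\delta\}>0$ for all $\delta>0$. For every $\eta$, the posterior of $(a,b,g)$ is consistent at an exponential rate.*

Normal location–scale mixtures belong to $\mathcal D$ when the inverse scale is integrable under the mixing law. See [17] for their Kullback–Leibler support.

*Proof.* We check (P) and (1), and apply Theorem 2.

**Step 1: condition (P).** For $b<1$ put $\tilde X_k(a,b)=\sum_{i\ge0}b^i(1+aY_{k-i}^2)$. This stationary sequence has a finite $s$-th moment, and $X_k^\star=\tilde X_k(a_\star,b_\star)$. For $0<t<1-b_\star$ define
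$$
v_k^t=\Big(\frac{X^\star_{k-1}}{\tilde X_{k-1}(a_\star+t,b_\star+t)}\Big)^{1/2},\qquad J_t(g)=E\sup_{v_1^t\le v\le1}\log\frac{g_\star(\epsilon_1)}{v\,g(v\epsilon_1)} .
$$
The supremum is at most $\log\|g_\star\|_\infty-\log v_1^t+L_g(1+\epsilon_1^2)$, which is integrable. As $t\downarrow0$ we have $v_1^t\uparrow1$, so $J_t(g)\downarrow\mathrm{KL}(g_\star\|g)$. Given $\delta>0$, we can therefore fix $t$ with $\lambda_2(J_t<\delta)>0$.

Let $a\in(a_\star,a_\star+t)$, $b\in(b_\star,b_\star+t)$ and $J_t(g)<\delta$. Let $x_k$ be the volatility computed from the data with these coefficients and any initial state $z$. Then $x_k-\tilde X_k(a,b)=O(b^k)$. Also
$$\tilde X_k(a,b)-X_k^\star\ge b-b_\star,\qquad \tilde X_k(a_\star+t,b_\star+t)-\tilde X_k(a,b)\ge b_\star+t-b.$$
Hence $v_k=(X^\star_{k-1}/x_{k-1})^{1/2}$ eventually lies in $[v_k^t,1]$. With $Z_0=(X_0^\star,Y_0)$, the ergodic theorem gives
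$$
\limsup_n\frac1n\log\frac{p_{\theta_\star,Z_0}(Y_{1:n})}{p_{\theta,z}(Y_{1:n})}=\limsup_n\frac1n\sum_{k=1}^n\log\frac{g_\star(\epsilon_k)}{v_kg(v_k\epsilon_k)}<\delta\quad\text{a.s.}
$$
The ratio $p_n^\star/p_{\theta_\star,Z_0}$ has mean at most one, so by Borel–Cantelli it is eventually below $n^2$. Thus $e^{\delta n}p_{\theta,z}/p_n^\star\to\infty$ a.s., for each $(\theta,z)$ in a set of positive prior mass. Fubini's theorem and Fatou's lemma give $e^{\delta n}M_n\to\infty$ a.s. This proves (P).

**Step 2: a limiting model.** Suppose $P_{\theta_j,\mu_j}\Rightarrow P_\star$. Let $\omega_j>0$ be the median of $\epsilon_1^2$ under $g_j$. Put $\alpha_j=\omega_ja_j$, $V_k=\omega_jX_k$ and $e_k=\epsilon_k/\sqrt{\omega_j}$. Then
$$
Y_k=\sqrt{V_{k-1}}\,e_k,\qquad V_k=\omega_j+\alpha_jY_k^2+b_jV_{k-1}. \tag{3}
$$
Since $\log e_k^2$ has median zero and is independent of $V_{k-1}$,
$$
\Pr(|\log V_{k-1}|>u)\le2\Pr(|\log Y_k^2|>u). \tag{4}
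$$
So the laws of $\log V_0$, $\log V_1$ and $\log e_1^2$ are tight in $j$. From $V_1\ge\max(\omega_j,\alpha_jY_1^2,b_jV_0)$ we see that $(\omega_j,\alpha_j,b_j)$ is bounded.

Take any subsequence along which these coefficients and the laws of $V_0$ and $e_1$ converge. Call the limiting coefficients $(\omega,\alpha,b)$. By continuous mapping, recursion (3) with the limiting ingredients generates observations with law $P_\star$. One is still a median of $|e_1|$, so (4) still holds and $(V_k)_{k\ge0}$ is tight.

**Step 3: identification.** Suppose $b\ge1$. Then $V_k$ is nondecreasing and tight, so it has a finite limit. Since $V_0>0$ and $\sum_kY_k^2=\infty$, this forces $\omega=\alpha=0$ and $b=1$. The observations are then exchangeable and ergodic, hence i.i.d. This is impossible, because $X_0^\star$ is a nonconstant function of the past observations.

So $b<1$. Put $W=\sum_{i\ge0}b^i(\omega+\alpha Y_{-i}^2)$. For each $l$, $(Y_{k-l:k},V_k)$ converges in law to $(Y_{-l:0},W)$ as $k\to\infty$. By (3) and stationarity, the conditional law of $Y_1$ given $Y_{-\infty:0}$ is the law of $e_1$ dilated by $\sqrt W$.

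It is also the law of the normalized true innovation $e_\star$ dilated by $\sqrt{W_\star}$, where $W_\star$ is the same series with the true coefficients $(\omega_\star,\alpha_\star,b_\star)$. One is a median of $|e_1|$ and the only median of $|e_\star|$. Therefore $W=W_\star$ a.s., and $e_1$ has the law of $e_\star$.

No $Y_k^2$ is a function of earlier observations, so the coefficients of the two series agree term by term. Since $\alpha_\star>0$, this gives $(\omega,\alpha,b)=(\omega_\star,\alpha_\star,b_\star)$. Undoing the normalization proves (1). ∎

## 4. A general approach through the hidden path

### 4.1. The joint posterior

Let $\mathbf P$ be the measure obtained by drawing $(\theta,Z_0)$ from $\Lambda$ and running the chain $Q_\theta$. For an event $E$ concerning $\theta$ and the path, let $N_n(E)$ be the $\nu^{\otimes n}$-density of $\mathbf P(E\cap\{Y_{1:n}\in\cdot\})$, divided by $p_n^\star$ and evaluated at the data. Put $\Pi_n(E)=N_n(E)/M_n$. For $E=\{\theta\in A\}$ this agrees with Section 2.1.

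For $k\le n$ and $G\in\sigma(Y_{1:k})$,
$$
E_\star[1_GN_n(E)]\le\mathbf P(E\cap G\cap\{p_k^\star>0\})=E_\star[1_GN_k(E)]. \tag{5}
$$
In particular $N_n(E)$ is a nonnegative supermartingale when $\mathbf P(E)<\infty$.

Under (P), the events $G_i=\{p_{n_0}^\star>0,\ M_{n_0}\le i\}$ satisfy $\mathbf P(G_i)\le i$ and $P_\star(\bigcup_iG_i)=1$. By (5), $M_n$ is a.s. finite for $n\ge n_0$. The posterior is therefore well defined for large $n$.

### 4.2. What the posterior always learns

For a local function $f$ of $m$ variables, set
$$
\hat\pi_n=\frac1n\sum_{k=0}^{n-1}\delta_{Z_k},\qquad \bar f_n=\frac1n\sum_{k=0}^{n-m}f(Y_{k+1:k+m}),\qquad D_n(f)=|P_{\theta,\hat\pi_n}f-\bar f_n|.
$$

**Lemma 7.** *Let $G\in\sigma(\theta,Z_{0:n_0})$, $0<\varepsilon\le1$ and $n\ge2(n_0+m)/\varepsilon$. Then*
$$\mathbf P(G\cap\{D_n(f)>\varepsilon\})\le2m\,\mathbf P(G)\,e^{-n\varepsilon^2/(2m^2)}.$$

*Proof.* Condition on $(\theta,Z_{0:n_0})$ and put $\xi_k=f(Y_{k+1:k+m})-P_{\theta,Z_k}f$. Then
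$$nD_n(f)\le n_0+m+\Big|\sum_{k=n_0}^{n-m}\xi_k\Big|.$$
Split the sum according to $k$ modulo $m$. By the Markov property, each part is a sum of at most $n$ martingale differences, each with conditional range at most one. If $D_n(f)>\varepsilon$, some part exceeds $n\varepsilon/(2m)$ in absolute value. The Azuma–Hoeffding inequality gives the bound. ∎

**Theorem 8.** *Assume (P). For every local function $f$ of $m$ variables and every $0<\varepsilon\le1$,*
$$
\limsup_n\frac1n\log\Pi_n\big(|P_{\theta,\hat\pi_n}f-P_\star f|>2\varepsilon\big)\le-\frac{\varepsilon^2}{2m^2}\quad\text{a.s.}
$$

*Proof.* Put $b=\varepsilon^2/(2m^2)$. By (5) and Lemma 7, for large $n$,
$$E_\star[1_{G_i}N_n(D_n(f)>\varepsilon)]\le2mi\,e^{-bn}.$$
Markov's inequality and Borel–Cantelli give $N_n(D_n(f)>\varepsilon)\le n^2e^{-bn}$ eventually, a.s. on each $G_i$ and hence a.s.

By the ergodic theorem, the event $\{|\bar f_n-P_\star f|\le\varepsilon\}\in\sigma(Y_{1:n})$ occurs for all large $n$. On it, the event in the statement implies $D_n(f)>\varepsilon$. Dividing by $M_n$ and using (P) completes the proof. ∎

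For i.i.d. observations $P_{\theta,\hat\pi_n}$ does not depend on $\hat\pi_n$, and Theorem 8 is Schwartz's weak consistency theorem.

### 4.3. Lower bounds for the marginal likelihood

The next lemma makes quantitative the comparison of observed and complete likelihoods in [3, Lemma 8].

**Lemma 9.** *Assume (M) and $\lambda(K)<\infty$. If $\psi(\delta)\ge c\delta^{d/2}$ for small $\delta$, then $M_n\ge n^{-d/2-o(1)}$ a.s. If $\log\psi(\delta)\ge-c\delta^{-\kappa}$ for small $\delta$, then $\log M_n\ge-n^{\kappa/(1+\kappa)+o(1)}$ a.s.*

*Proof.* We work with the true stationary chain, and let $\pi_\star$ also denote the invariant density. Let $n=2^j$, choose $\delta_j>0$, and put $\Theta_j=\{\theta\in K:\Delta(\theta)\le\delta_j\}$. Define
$$
S(\theta)=\sum_{k=2}^n\log\frac{q_{\theta_\star}(Z_{k-1},Z_k)}{q_\theta(Z_{k-1},Z_k)},\qquad L_j=\frac{\underline q(Z_1)}{\pi_\star(Z_1)}\int_{\Theta_j}e^{-S(\theta)}\,\lambda(d\theta).
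$$
For $\theta\in\Theta_j$ we have $ES\le n\delta_j$ and $Ee^{-S}\le1$. The inequality $(s^-)^2\le2(e^{-s}-1+s)$ gives $E(S^-)^2\le2n\delta_j$. Hence $ES^+\le n\delta_j+\sqrt{2n\delta_j}$.

Apply Markov's inequality and Borel–Cantelli to the $\lambda$-average of $S^+$ over $\Theta_j$, and then Jensen's inequality to $L_j$. Almost surely, for large $j$,
$$
L_j\ge u_j/j,\qquad\text{where } u_j=\psi(\delta_j)\exp\big\{-j^2\big(n\delta_j+\sqrt{n\delta_j}\big)\big\}.
$$
The factor $1/j$ absorbs the positive variable $\underline q(Z_1)/\pi_\star(Z_1)$.

By (M), $E[1_GL_j]\le\mathbf P(G)$ for $G\in\sigma(Y_{1:n})$. Taking $G\subset\{p_n^\star>0\}$ shows that $E[L_j\mid Y_{1:n}]\le M_n$. So $\Pr(L_j>j^2M_n)\le j^{-2}$, and $M_{2^j}\ge u_j/j^3$ eventually.

Now apply (5) at the first time $k$ with $M_k<u_j/j^5$. With Markov's inequality this gives
$$
P_\star\Big(\min_{k\le2^j}M_k<u_j/j^5,\ M_{2^j}\ge u_j/j^3\Big)\le j^{-2}.
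$$
Thus $\min_{k\le2^j}M_k\ge u_j/j^5$ eventually. The choices $\delta_j=2^{-j}j^{-4}$ and $\delta_j=2^{-j/(1+\kappa)}$ give the two assertions. ∎

## 5. Proof of main results

### 5.1. Preliminaries

The first lemma says that a wrong parameter cannot imitate the truth while a fixed fraction of the initial law lies in a compact set.

**Lemma 10.** *Assume (H1) and (H2). Let $A\subset K\setminus\{\theta_\star\}$ and $L\subset\mathsf Z$ be compact, and let $c>0$. There are local functions $f_1,\dots,f_I$ and $\varepsilon\in(0,1]$ such that*
$$\max_{i\le I}|P_{\theta,\mu}f_i-P_\star f_i|>2\varepsilon\quad\text{whenever }\theta\in A\text{ and }\mu(L)\ge c.$$

*Proof.* Otherwise, as in Remark 2, there are $\theta_j\in A$ and $\mu_j$ with $\mu_j(L)\ge c$ and $P_{\theta_j,\mu_j}\Rightarrow P_\star$. Put $\mu_j'=\mu_j(\cdot\mid L)$. Along a subsequence, $\theta_j\to\theta\in A$ and $\mu_j'\Rightarrow\mu'$.

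By (H1) and compactness of $A\times L$, we have $P_{\theta_j,\mu_j'}\Rightarrow P_{\theta,\mu'}$. The inequality $cP_{\theta_j,\mu_j'}\le P_{\theta_j,\mu_j}$ passes to the limit. Thus $cP_{\theta,\mu'}\le P_\star$, contradicting (H2). ∎

Under (H3), $\Lambda(K\times\mathsf Z)$ is finite, since $R(\tau)\ge1$. We may assume it is positive, as Theorem 1 is trivial otherwise. Let $\mathbf P_K$ be $\mathbf P$ conditioned on $\theta\in K$, with expectation $\mathbf E_K$. Let $B$ be an integer bounding both $\mathbf E_KR(\tau)$ and the supremum in (H3). Let $T_1<T_2<\dots$ be the times $k\ge1$ with $X_k\in C$, and put $T_0=0$.

**Lemma 11.** *Assume (H3). For $1\le s\le J$, the event $F_{s,J}=\{T_j\ge2Bj\text{ for all }s\le j\le J\}$ satisfies*
$$\mathbf P_K(F_{s,J})\le R(Bs)/R(BJ).$$

*Proof.* Because $r$ is submultiplicative and nondecreasing,
$$R(u+t)\le R(u)+r(u)R(t),\qquad R(u)+Br(u)\le R(u+B).$$
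Let $\mathcal G_j$ be generated by $\theta$ and the path up to $T_j$ for $j\ge1$, and let $\mathcal G_0$ be trivial. By the strong Markov property, for every $\mathcal G_j$-measurable $u\ge0$,
$$
\mathbf E_K[R(u+T_{j+1}-T_j)\mid\mathcal G_j]\le R(u+B). \tag{6}
$$
Applying (6) for $j=s-1,\dots,0$ gives $\mathbf E_KR(T_s)\le R(Bs)$.

Put $V_j=T_j-Bj$. On $F_{s,j}$ we have $V_j\ge Bj\ge B$, so (6) applies with $u=V_j-B$. It shows that $\mathbf E_K[R(V_j);F_{s,j}]$ is nonincreasing in $j\ge s$. Hence
$$R(BJ)\,\mathbf P_K(F_{s,J})\le\mathbf E_K[R(V_s);F_{s,s}]\le\mathbf E_KR(T_s)\le R(Bs).\qquad∎$$

### 5.2. Proof of Theorem 1

Let $A=K\setminus U$. We first prove that, for some $\beta>0$,
$$
N_n(A)\le R(n/8)^{-\beta}\quad\text{for all large }n,\text{ a.s.}, \tag{7}
$$
and that every $\beta\in(0,1)$ is allowed if $r$ is subgeometric.

**Step 1: typical data.** Choose a compact $C'\subset\mathsf Y$ with $P_\star(Y_1\notin C')<1/(8B)$. Take $f_1,\dots,f_I$ and $\varepsilon$ from Lemma 10, with $L=C\times C'$ and $c=1/(4B)$. Let $\Omega_{s,n}\in\sigma(Y_{1:n})$ be the event that, for every $k$ with $s\le k\le n$,
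$$
\max_{i\le I}|\bar f_{i,k}-P_\star f_i|\le\varepsilon\qquad\text{and}\qquad 1+\#\{1\le l\le k:Y_l\notin C'\}\le\frac k{4B}.
$$
Here $\bar f_{i,k}$ is the empirical mean of $f_i$ at time $k$, as in Section 4.2. By the ergodic theorem, if $s_n\to\infty$, then a.s. $\Omega_{s_n,n}$ occurs for all large $n$.

**Step 2: probability of typical data under wrong parameters.** Let $n\ge4B$ and $J=\lfloor n/(2B)\rfloor$, so that $BJ\ge n/4$. Let $s\le J$. Suppose that $\theta\in A$, that $\Omega_{s,n}$ occurs and that $F_{s,J}$ does not.

Then $T_j<2Bj$ for some $j\in[s,J]$. At time $k=2Bj\in[s,n]$ we have $\hat\pi_k(C\times\mathsf Y)\ge1/(2B)$, and therefore $\hat\pi_k(C\times C')\ge1/(4B)$. Lemma 10 now forces $D_k(f_i)>\varepsilon$ for some $i$.

Sum the bound of Lemma 7, with $G=\{\theta\in K\}$, over $i\le I$ and $k\ge s$, and add the bound of Lemma 11. For some $b,c_1>0$ and all large $s$,
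$$
\mathbf P_K(\{\theta\in A\}\cap\Omega_{s,n})\le c_1e^{-bs}+\frac{R(Bs)}{R(n/4)}. \tag{8}
$$
If $s>J$, the right side is at least one, so (8) holds in that case too.

Since $R(t)\le t\,r(t)\le t\,r(1)^{\lceil t\rceil}$, there is $\rho>0$ with $R(t)\le e^{\rho t}$ for large $t$. If $r$ is subgeometric, every $\rho>0$ has this property. Set
$$s_n=\Big\lceil\frac{\log R(n/4)}{b+\rho B}\Big\rceil,\qquad\beta_0=\frac b{b+\rho B}.$$
Then $s_n\to\infty$, and for $s=s_n$ the right side of (8) is $O(R(n/4)^{-\beta_0})$.

**Step 3: the almost sure bound.** Fix $0<\beta<\beta_0$. By (5) and the maximal inequality for nonnegative supermartingales,
$$
P_\star\Big(\Omega_{s_n,n}\cap\Big\{\sup_{k\ge n}N_k(A)>R(n/4)^{-\beta}\Big\}\Big)=O\big(R(n/4)^{\beta-\beta_0}\big).
$$
As $R(t)\ge t$, these bounds are summable along $n=2^j$. Borel–Cantelli and Step 1 give (7). The constant $b$ does not depend on $\rho$, so for subgeometric $r$ we can take $\beta$ arbitrarily close to one.

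**Step 4: conclusion.** Divide (7) by $M_n$. In case (i), $R$ grows exponentially and we use (P). In case (ii), $\log R(t)\ge(t-1)^\gamma$ for $t\ge1$ and we use Lemma 9. In case (iii), $R(t)\ge t^a/a$, so Lemma 9 gives $\Pi_n(A)\le n^{d/2-a\beta+o(1)}$. Letting $\beta\uparrow1$ along a sequence finishes the proof. ∎

### 5.3. Proof of Theorem 2

(a) The definition of separation applies to $\mu=\hat\pi_n$. Hence
$$\Pi_n(A)\le\sum_{i\le I}\Pi_n\big(|P_{\theta,\hat\pi_n}f_i-P_\star f_i|>\varepsilon\big),$$
and each term decays exponentially by Theorem 8.

(b) For every $n$, the density $p_n^\star$ lies in the closed convex hull of $\{p_{\theta,z}:\theta\in A,\ z\in\mathsf Z\}$ in $L^1(\nu^{\otimes n})$. Otherwise the Hahn–Banach theorem would give, after an affine rescaling, a local function $f$ and $\varepsilon>0$ with $P_{\theta,z}f\le P_\star f-2\varepsilon$ on $A\times\mathsf Z$. Integrating over $z$ would show that $A$ is separated.

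Let $n_1<n_2<\dots$ be positive integers. Choose a finitely supported probability $\Lambda_j$ on $A\times\mathsf Z$ whose mixture $P_j=\int P_{\theta,z}\,d\Lambda_j$ satisfies
$$|P_j(G)-P_\star(G)|\le2^{-j}\quad\text{for all }G\in\sigma(Y_{1:n_j}).$$
Let $E_j$ be the event that, for some $n\le n_j$, the $P_j$-density of $Y_{1:n}$ is less than $p_n^\star/2$. Splitting according to the first such $n$ gives $P_j(E_j)\le P_\star(E_j)/2$. Therefore $P_\star(E_j)\le2^{1-j}$.

Put $\Lambda'=\sum_{j\ge1}2^{-j}\Lambda_j$, and let $M_n'$ be the quantity $M_n$ for this prior. By Borel–Cantelli, a.s. for large $j$,
$$
M_n'\ge2^{-j-1}\quad\text{for all }n\le n_j. \tag{9}
$$
With $n_j=j^2$, this shows that $\Lambda'$ satisfies (P).

Now let $\Lambda$ satisfy (P) with $M_n\to0$ a.s. Choose the $n_j$ instead so that $P_\star(\sup_{n>n_j}M_n>4^{-j})\le2^{-j}$. By Borel–Cantelli and (9), a.s. for large $j$ we have $M_n/M_n'\le2^{2-j}$ whenever $n_j<n\le n_{j+1}$. The prior $\Lambda+t\Lambda'$ inherits (P) from $\Lambda$, and its posterior gives $A$ mass at least
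$$\frac{tM_n'}{M_n+tM_n'}\longrightarrow1 .$$

Finally, if (S) holds, apply (a) to the complements of the open balls of radius $1/k$ around $\theta_\star$. If (S) fails, (b) provides a prior satisfying (P) whose posterior is inconsistent. ∎

### 5.4. Proof of Theorem 3

For open $U\ni\theta_\star$ we have $\Pi_n(U^c)\le\Pi_n(K^c)+\Pi_n(K\setminus U)$. The first term tends to zero by Theorem 2(a). The second tends to zero by Theorem 1 under the first alternative, and by (F3) and (P) under the second.

For the last assertion, let $f_m$ be the indicator of the event
$$\hat p_m(Y_{1:\ell+1})\le\tfrac14\,p_\ell^\star(Y_{2:\ell+1}).$$
If $\theta\notin K_m$, the conditional density of $Y_{2:\ell+1}$ given $Z_1$ is at most $\hat p_m(Y_1,\cdot)$. Hence $P_{\theta,\mu}f_m\le1/4$ for every $\mu$. On the other hand, $p_\ell^\star(Y_{2:\ell+1})>0$ a.s., so $P_\star f_m\to1$. Thus $K_m^c$ is separated for large $m$, and we can take $K=K_m\cup\{\theta_\star\}$. ∎

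## 6. Conclusion

Posterior consistency in a POMM can be decided without studying the maximum likelihood estimator. If parameters away from $\theta_\star$ cannot imitate the data from any initial law, every prior satisfying (P) is consistent. Otherwise the answer depends on the prior. For identifiable continuous models on compact sets, Theorem 1 and Proposition 4 give the critical balance between return times and prior mass.

We have not settled the boundary cases $a=d/2$ and $\gamma=\kappa/(1+\kappa)$. Our rates concern fixed neighborhoods of $\theta_\star$, and the GARCH result uses the weak topology on innovation densities. Shrinking neighborhoods and stronger topologies require further assumptions.

## References

1. A. R. Barron. The exponential convergence of posterior probabilities with implications for Bayes estimators of density functions. Technical report, University of Illinois, 1988.
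2. R. Douc, E. Moulines, J. Olsson and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* 39, 2011.
3. R. Douc, J. Olsson and F. Roueff. Posterior consistency for partially observed Markov models. *Stochastic Process. Appl.* 130, 2020. Numbering follows arXiv:1608.06851.
4. E. Gassiat and J. Rousseau. About the posterior distribution in hidden Markov models with unknown number of states. *Bernoulli* 20, 2014.
5. S. Ghosal and Y. Tang. Bayesian consistency for Markov processes. *Sankhyā* 68, 2006.
6. A. Gut. On the moments and limit distributions of some first passage times. *Ann. Probab.* 2, 1974.
7. B. J. K. Kleijn. Frequentist validity of Bayesian limits. *Ann. Statist.* 49, 2021.
8. C. Kraft. Some conditions for consistency and uniform consistency of statistical procedures. *Univ. California Publ. Statist.* 2, 1955.
9. L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. *Ann. Math. Statist.* 31, 1960.
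10. K. McGoff, S. Mukherjee and A. B. Nobel. Gibbs posterior convergence and the thermodynamic formalism. *Ann. Appl. Probab.* 32, 2022.
11. D. B. Nelson. Stationarity and persistence in the GARCH(1,1) model. *Econometric Theory* 6, 1990.
12. L. Schwartz. On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 1965.
13. C. R. Shalizi. Dynamics of Bayesian updating with dependent data and misspecified models. *Electron. J. Stat.* 3, 2009.
14. L. Su and S. Mukherjee. Large deviation asymptotics and Bayesian posterior consistency on stochastic processes and dynamical systems. arXiv:2106.06894.
15. P. Tuominen and R. L. Tweedie. Subgeometric rates of convergence of $f$-ergodic Markov chains. *Adv. Appl. Probab.* 26, 1994.
16. E. Vernet. Posterior consistency for nonparametric hidden Markov models with finite state space. *Electron. J. Stat.* 9, 2015.
17. Y. Wu and S. Ghosal. Kullback Leibler property of kernel mixture priors in Bayesian density estimation. *Electron. J. Stat.* 2, 2008.
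18. Bayesian inference for partially observed PDMPs. Preprint, arXiv:2612.50520.
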